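# Distributed pre-training of Denoising autoencoders under arbitrary corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoising autoencoder that masks inputs with probability $\zeta$ can be split into sub-networks that each read slightly more than a fraction $1-\zeta$ of the visible units. We ask which property of a corruption permits such a split. For every coordinatewise corruption on finite alphabets, we determine the exact fraction at which a fixed combination of sub-network objectives reproduces the full objective for all weights and all data. Above this fraction the error is exponentially small. Below it the error stays bounded away from zero, already for tied-weight sigmoid networks of linear width. For binary data the threshold is the squared Hellinger distance between a corrupted $0$ and a corrupted $1$. It equals $1-\sqrt\zeta$ for masking and $1-\sqrt{\zeta(2-\zeta)}$ for salt-and-pepper noise. We also determine a second threshold, below which the coefficients of the combination must be exponentially large.

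## 1 Introduction

Denoising autoencoders (DAs) learn a representation by reconstructing each example from a randomly corrupted copy (Vincent et al., 2010). The corruption is a design choice. Masking and salt-and-pepper noise are classical, and replacement by a uniformly random symbol is common in discrete diffusion models (Austin et al., 2021). When the input is large, one would like to divide the network among workers that each handle only part of it (Dean et al., 2012).

Ithapu, Ravi and Singh (2015a, Lemma 4.1; see also 2015b) observed that the corruption itself can justify such a division. A masked unit sends nothing to the hidden layer, so a worker need not hold it. They concluded that a DA with masking probability $\zeta$ can be replaced by sub-DAs on a fraction $\tau>1-\zeta$ of the visible units. Their argument relies on nullified inputs, which suggests our question: *for an arbitrary corruption, what is the smallest fraction for which the DA objective is a combination of sub-DA objectives?*

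Later work on sub-network training analyzes particular algorithms (Yuan et al., 2022; Liao and Kyrillidis, 2022), which can have an irreducible bias (Shulgin and Richtárik, 2023). Manita et al. (2022) use signed combinations of sub-networks to remove the bias of dropout. The mathematically closest results concern the Boolean cube. Van Dam (1998) showed that $\kappa d$ quantum queries, $\kappa\le\frac12$, recover a fraction $\frac12+\sqrt{\kappa(1-\kappa)}-o(1)$ of a $d$-bit string. The output probabilities are polynomials of degree $2\kappa d$ (Beals et al., 2001). Ivanisvili, Vershynin and Xie (2024) use similar squared kernels to approximate functions of low sensitivity. These constructions already suggest our upper bound for binary data. To our knowledge, neither the matching bound for arbitrary signed kernels nor the threshold for general alphabets was known.

The main **contributions** are as follows. For every corruption $K$ we give a finite-dimensional formula for a number $\tau^*(K)$. Sub-DAs on any fraction $\tau>\tau^*$ reproduce the DA objective up to exponentially small error (Theorem 3.2). For $\tau<\tau^*$ no scheme does so, whatever its losses and coefficients (Theorem 4.5). Along the way we determine the approximate degree of every finite memoryless channel in total variation, including the leading constant (Corollary 4.3). Finally, the threshold for coefficients of subexponential size is a number $\tau^+\ge\tau^*$ given by Doeblin's coefficient (Theorem 4.6). For masking $\tau^+=1-\zeta$, so the earlier condition is the second of these two thresholds.

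## 2 Preliminaries

Write $d=d_v$ for the number of visible units. Each takes values in a finite set $\mathcal A\subset[0,1]$ and is corrupted independently to a value in a finite set $\mathcal B\subset\mathbb R$. The corruption is a stochastic matrix $K=(K_{ab})$ whose rows are not all equal. Thus $x$ becomes $y$ with probability $K^{\otimes d}(x,y)=\prod_iK_{x_iy_i}$. With $d_h$ hidden units, tied weights and the sigmoid $\sigma$, the reconstruction and the objective are

$$r_W(y)=\sigma\big(W^T\sigma(Wy+\beta)\big),\qquad f(W;x)=\sum_yK^{\otimes d}(x,y)\,\frac1d\|x-r_W(y)\|^2 .$$

The symbol $W$ also stands for the pair $(W,\beta)$, and $f(W)$ is the average of $f(W;x)$ over the data.

Vector norms are Euclidean. For matrices, $\|M\|_\infty=\max_a\sum_b|M_{ab}|$, which is multiplicative under tensor products. Constants $c,C>0$ depend only on $K$, its alphabets and $\tau$. Throughout, $0<\tau<1$ and $k=\lfloor\tau d\rfloor$.

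A *sub-DA* consists of a set $S$ of visible units, an output unit $l\in S$, a clamping pattern $u\in\mathcal B^{S^c}$, and a real matrix $J$. Its objective is

$$\sum_{y_S}J(x_S,y_S)\,\big(x_l-r_W(y_S,u)_l\big)^2 .$$

The pattern $u$ does not depend on the example, so the clamped units only shift the hidden bias. A worker needs this bias and the columns of $W$ indexed by $S$. Our constructions are sums of sub-DAs. Our lower bounds hold for the following larger class.

**Definition (Scheme).** A scheme of size $k$ is an expression

$$\hat f(W;x)=\sum_{|S|\le k}\ \sum_{y\in\mathcal B^d}\Lambda_{S,y}\big(x_S,r_W(y)\big),$$

where the real functions $\Lambda_{S,y}(x_S,r)$ are continuous in $r\in[0,1]^d$ and do not depend on $W$. Its *error* at width $d_h$ is $\sup_{W,x}|\hat f(W;x)-f(W;x)|$. Its *cost* is

$$\Gamma=\max_x\sum_{S,y}\max_r|\Lambda_{S,y}(x_S,r)|.$$

This covers the expected report of a worker that reads $k$ units adaptively, feeds the network any random input, and applies any continuous loss. Rescaled inputs are covered by adding zero columns to $K$. For a sum of sub-DAs, $\Gamma\le\bar\Gamma:=\sum\|J\|_\infty$.

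Let $\alpha_a=(\sqrt{K_{ab}})_{b\in\mathcal B}$, a unit vector. For $s\in[0,\infty)^{\mathcal B}$ put

$$\phi_a(s,\mu)=1+\|(2\mu s-\alpha_a)_+\|^2-2\mu^2\|s\|^2-2(1-\mu)^2,\qquad h_a(s)=\sup_{\mu\ge0}\phi_a(s,\mu),$$

where the positive part is taken entrywise. The two thresholds are

$$\tau^*=\inf_{s\ge0,\ \|s\|<1}\ \max_a\,h_a(s),\qquad\qquad \tau^+=1-\sum_b\min_aK_{ab}.\tag{1}$$

Section 5 evaluates them for the standard corruptions.

*High Level Idea.* Join $K$ to a matrix with identical rows by an analytic path $K(\omega)$. The $j$-th Taylor coefficient of $K(\omega)^{\otimes d}$ is a sum of terms that each read at most $j$ units. The growth of the path at the unit circle therefore tells us where the series can be truncated. A dual path and the Schwarz lemma show that the best such truncation is optimal. Complex noise parameters have been used on the cube by Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020). Pairing an extremal disc with a dual disc is an idea of Lempert (1981), and our paths have the form of complex geodesics of the $\ell_1$ ball (Gentili, 1987). No results from these works are needed below.

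## 3 Distributed DA pre-training

Fix $s\ge0$ with $\|s\|<1$. Write $m=\mu s$ and $g=\min(\alpha_a,2m)$ entrywise, so that $(2m-\alpha_a)_+=2m-g$. Then

$$\phi_a=1-\|g\|^2+2\|g-m\|^2-2(1-\mu)^2,\qquad \partial_\mu\phi_a=4\big(1-\mu-\langle s,g-m\rangle\big).\tag{2}$$

The derivative is continuous and piecewise linear in $\mu$. It equals $4$ at $\mu=0$ and has slope at most $4\|s\|^2-4<0$. Hence $\phi_a(s,\cdot)$ has a unique maximizer $\mu_a>0$, which is continuous in $s$ and is characterized by

$$\langle s,g-m\rangle=1-\mu_a.\tag{3}$$

**Lemma 3.1 (Analytic path of corruptions).** *There is a matrix function $K(\omega)$, analytic near the closed unit disc and with real Taylor coefficients, such that $K(1)=K$, every row of $K(0)$ equals $(s_b^2)_b$, and*

$$\sum_b|K_{ab}(\omega)|\le1+\frac{P_a(|\omega|)}{|\mu_a+(1-\mu_a)\omega|^2}.\tag{4}$$

*Here $P_a$ is a real polynomial with $P_a(1)=0$ and $P_a'(1)=h_a(s)$.*

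*Proof.* Fix $a$, take $\mu=\mu_a$ with the corresponding $m$ and $g$, and define

$$K_{ab}(\omega)=\frac{\big(m_b+(g_b-m_b)\omega\big)^2+(K_{ab}-g_b^2)\,\omega}{\big(\mu+(1-\mu)\omega\big)^2}.$$

The values at $0$ and $1$ are as claimed. Since $g-m\le m$, equation (3) gives $1-\mu\le\mu\|s\|^2<\mu$. Thus $|1-\mu|<\mu$, and the denominator has no zero in the closed disc.

By (3), $\langle m,g-m\rangle=\mu(1-\mu)$. Also $g_b^2\le K_{ab}$. So for $|\omega|=\rho$, the moduli of the numerators sum to at most

$$\|m\|^2+2\mu(1-\mu)\operatorname{Re}\omega+\rho^2\|g-m\|^2+\rho(1-\|g\|^2).$$

Subtracting $|\mu+(1-\mu)\omega|^2$ cancels the term in $\operatorname{Re}\omega$ and leaves

$$P_a(\rho)=\|m\|^2-\mu^2+\rho(1-\|g\|^2)+\rho^2\big(\|g-m\|^2-(1-\mu)^2\big).$$

The identity $\|g\|^2=\|m\|^2+2\mu(1-\mu)+\|g-m\|^2$ gives $P_a(1)=0$, and (2) gives $P_a'(1)=h_a(s)$. ∎

Call a matrix $q$ on $\mathcal A^d\times\mathcal B^d$ *$k$-local* if $q(x,y)=\sum_{|S|\le k}q_S(x_S,y)$. For binary data this says that each column is a polynomial of degree at most $k$ in $x$.

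**Theorem 3.2 (Distributing a one-layer DA).** *If $\tau>\tau^*$, there is a real $k$-local matrix $\hat K$ with $\|\hat K-K^{\otimes d}\|_\infty\le Ce^{-cd}$ such that*

$$\hat f(W;x)=\sum_y\hat K(x,y)\,\frac1d\|x-r_W(y)\|^2$$

*is a sum of sub-DAs with at most $k$ visible units each, and $\bar\Gamma\le C^d$. Its error is at most $Ce^{-cd}$ at every width. If $\tau>\tau^+$, the same holds with nonnegative matrices $J$ and $\bar\Gamma\le1$.*

*Proof.* Choose a positive $\tau_1\in(\tau^*,\tau)$, a vector $s$ with $\max_ah_a(s)<\tau_1$, and $\eta>0$ with $\tau_2:=\tau_1+3\eta<\tau$. Using Lemma 3.1, set

$$M(\omega)=(1-\eta+\eta\omega)K(\omega)=\sum_{j\ge0}M_j\omega^j .$$

We claim that if $\rho>1$ is close enough to $1$, then $\|M(\omega)\|_\infty\le\rho^{\tau_2}$ on the circle $|\omega|=\rho$.

For such $\rho$ we have $P_a(\rho)\le\tau_1(\rho-1)$. Take an open neighborhood $O$ of $1$ on which $\tau_1|\mu_a+(1-\mu_a)\omega|^{-2}\le\tau_1+\eta$ for all $a$. For $\omega\in O$ with $|\omega|=\rho$, inequality (4) gives

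$$\|M(\omega)\|_\infty\le\big(1+\eta(\rho-1)\big)\big(1+(\tau_1+\eta)(\rho-1)\big)\le\rho^{\tau_2}.$$

On the part of the unit circle outside $O$, (4) gives $\|M(\omega)\|_\infty\le|1-\eta+\eta\omega|<1$. By compactness, the norm remains below $1$ outside $O$ on nearby circles. This proves the claim.

Expand $M(\omega)^{\otimes d}=\sum_jC_j\omega^j$. Cauchy's estimate gives $\|C_j\|_\infty\le\rho^{\tau_2d-j}$. Since $M(1)=K$, the truncation

$$\hat K=\sum_{j<k}C_j=\sum_{j_1+\dots+j_d<k}M_{j_1}\otimes\dots\otimes M_{j_d}$$

satisfies $\|\hat K-K^{\otimes d}\|_\infty\le\rho^{\tau_2d-k+1}/(\rho-1)\le Ce^{-cd}$. The loss lies in $[0,1]$, so this also bounds the error.

Consider one tensor product and one output unit $l$, and let $S=\{i:j_i>0\}\cup\{l\}$. Then $|S|\le k$. Outside $S$ every factor is $M_0$, whose rows are identical. The term is therefore a sum of sub-DAs on $S$, one for each clamping pattern. Adding their norms gives $\bar\Gamma\le(\sum_j\|M_j\|_\infty)^d$.

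If $\tau>\tau^+$, use Doeblin's decomposition instead. Let every row of $M_0$ be $(\min_aK_{ab})_b$, let $M_1=K-M_0$, and take $M(\omega)=M_0+\omega M_1$. Both matrices are nonnegative, with row sums $1-\tau^+$ and $\tau^+$. Hence $\bar\Gamma\le1$, and the truncation error is $\Pr(\mathrm{Bin}(d,\tau^+)\ge k)\le Ce^{-cd}$. ∎

The theorem supplies a stochastic gradient oracle. The master draws a sub-DA with probability $\|J\|_\infty/\bar\Gamma$. The worker reads $x_S$ from a fresh example, draws $y_S$ with probability $|J(x_S,y_S)|/\|J\|_\infty$, and returns

$$\bar\Gamma\,\operatorname{sign}J(x_S,y_S)\ \nabla_W\big(x_l-r_W(y_S,u)_l\big)^2 .$$

With the remaining probability it returns zero. The gradient in a clamped column $i$ is $u_i$ times the bias gradient, so the master can fill it in. We use this oracle in the randomized stochastic gradient method of Ghadimi and Lan (2013).

**Corollary 3.3 (Convergence of distributed pre-training).** *Suppose the iterates stay in a convex set on which $\nabla f$ is $L'$-Lipschitz and all single-unit losses have gradient norm at most $L$. Run $N$ steps of size $\gamma=\sqrt{2/(L'N)}/(\bar\Gamma L)$, and let $R$ be uniform on $\{1,\dots,N\}$. Then*

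$$\mathbb E\|\nabla f(W^R)\|^2\le2\bar\Gamma L\sqrt{2L'/N}+C^2L^2e^{-2cd}.$$

*Proof.* The oracle has norm at most $\bar\Gamma L$ and mean $\nabla\hat f$, where $\|\nabla\hat f-\nabla f\|\le CLe^{-cd}$. Smoothness and the inequality $2\langle\nabla f,\nabla\hat f\rangle\ge\|\nabla f\|^2-\|\nabla\hat f-\nabla f\|^2$ give

$$\mathbb Ef(W^{j+1})\le\mathbb Ef(W^j)-\tfrac\gamma2\,\mathbb E\|\nabla f(W^j)\|^2+\tfrac\gamma2C^2L^2e^{-2cd}+\tfrac12L'\gamma^2\bar\Gamma^2L^2 .$$

Sum over $j$, use $0\le f\le1$, and divide by $\gamma N/2$. ∎

*Remarks.* For masking, the nonnegative scheme recovers the range $\tau>1-\zeta$ of Ithapu et al. (2015a), with different sub-DAs. Theirs match the probability that each unit is zeroed, which does not by itself match the objective. On the all-ones example, a network that copies its input has loss $\zeta$ per unit in the full DA, but $1-(1-\zeta)/\tau$ per unit in their sub-DAs.

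## 4 Limits of distributed DA pre-training

We now show that neither threshold can be lowered. The first step is a dual form of (1).

**Definition (Certificate).** A certificate consists of a probability vector $\pi$ on $\mathcal A$, numbers $\mu_a>0$, and numbers $v_{ab}\in[0,\infty]$ such that

$$D_b:=\sum_a\pi_a\mu_a^2\,\frac{1-v_{ab}}{1+v_{ab}}\le0\quad\text{for all }b .$$

We allow $v_{ab}=\infty$ only if $K_{ab}=0$. In that case the fraction is $-1$ and $K_{ab}v_{ab}=0$. The *value* of the certificate is

$$V=1-\bar v-2\sum_a\pi_a(1-\mu_a)^2,\qquad\text{where }\ \bar v=\sum_{a,b}\pi_aK_{ab}v_{ab}.$$

It is *strict* if all $v_{ab}\in(0,\infty)$ and all $D_b<0$.

**Lemma 4.1 (Duality).** *The largest value of a certificate is $\tau^*$. If $\tau<\tau^*$, some strict certificate has value greater than $\tau$.*

*Proof.* For $t,\alpha\ge0$, maximizing over $v$ shows that

$$(t-\alpha)_+^2\ge\frac{v}{1+v}\,t^2-v\alpha^2,$$

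with equality at $v=(t/\alpha-1)_+$, read as $\infty$ when $\alpha=0$. Taking $t=2\mu_as_b$ and summing gives

$$\sum_a\pi_a\phi_a(s,\mu_a)\ge V-2\sum_bs_b^2D_b,\tag{5}$$

with equality when

$$v_{ab}=\big(2\mu_as_b/\sqrt{K_{ab}}-1\big)_+ .\tag{6}$$

In particular, every certificate has $V\le\tau^*$.

Next, the infimum in (1) is attained. The function $\max_ah_a$ is lower semicontinuous on $\{s\ge0,\|s\|\le1\}$ and equals $1$ at $s=0$. It is infinite when $\|s\|=1$, because then $s\ne\alpha_a$ for some $a$, and $\phi_a(s,\mu)=4\mu(1-\langle s,\alpha_a\rangle)+O(1)$ as $\mu\to\infty$.

Take a minimizer $s$, its maximizers $\mu_a$, and $v$ from (6). In the variables $Q_b=s_b^2$,

$$\frac{\partial\phi_a}{\partial Q_b}=-2\mu_a^2\,\frac{1-v_{ab}}{1+v_{ab}} .$$

This expression is continuous in $(Q,\mu_a)$, including at $Q_b=0$. The maximizer is unique and continuous, so by the envelope theorem the expression also equals $\partial h_a/\partial Q_b$.

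The first-order condition for minimizing $\max_ah_a$ over $Q\ge0$ now gives a probability vector $\pi$, supported on $\{a:h_a(s)=\tau^*\}$, with $D_b\le0$ and $Q_bD_b=0$ for all $b$. Equality in (5) yields $V=\tau^*$.

Finally, add a small positive constant to every finite $v_{ab}$. This makes every $D_b$ negative and keeps $V>\tau$. Replacing the infinite entries by large finite ones preserves both properties. ∎

The *joint type* of $(x,y)$ is the table $T_{ab}=\#\{i:x_i=a,\ y_i=b\}$. There are at most $(d+1)^n$ types, where $n=|\mathcal A||\mathcal B|$. For a set $E$ of pairs and a matrix $q$, write

$$q[E]=\sum_{(x,y)\in E}\pi^{\otimes d}(x)\,q(x,y).$$

The next lemma is the core of the argument. It gives an event that carries almost all the mass of the true corruption and almost none of any local matrix of moderate norm.

**Lemma 4.2 (Local matrices miss the typical pairs).** *Fix a strict certificate with $V>\tau$. For $\eta>0$, let $E$ be the set of pairs $(x,y)$ such that the frequency of each $a$ in $x$ is within $\eta$ of $\pi_a$, and $\sum_iv_{x_iy_i}\le(\bar v+\eta)d$. If $\eta$ is small enough, there is $c>0$ such that every $k$-local $q$ satisfies*

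$$|q[E]|\le(d+1)^ne^{-cd}\,\|q\|_\infty .$$

*Proof.* Multiply all $\mu_a$ by the common positive factor that minimizes $\sum_a\pi_a(1-\mu_a)^2$. The certificate stays strict, its value does not decrease, and now $\sum_a\pi_a\mu_a(1-\mu_a)=0$. Consequently the polynomials

$$\Pi_a(\omega)=\pi_a\big(\mu_a+(1-\mu_a)\omega\big)^2$$

satisfy $\sum_a|\Pi_a(\omega)|=1$ on the unit circle.

Let $t\in(0,1)$, and let $z_{ab}$ be any complex numbers with $|z_{ab}|=t^{v_{ab}}$. For parameters $|\xi_{ab}|\le1$, put

$$Z_{ab}(\omega)=\frac{z_{ab}+\xi_{ab}B(\omega)}{1+\bar z_{ab}\,\xi_{ab}B(\omega)},\qquad B(\omega)=\frac{t-\omega}{1-t\omega}.$$

Each $Z_{ab}$ is analytic and bounded by $1$ on the closed disc, and $Z_{ab}(t)=z_{ab}$. As $\xi_{ab}$ varies, $Z_{ab}(0)$ fills the closed disc with

$$\text{center }\ z_{ab}\frac{1-t^2}{1-t^2|z_{ab}|^2}\qquad\text{and radius }\ t\,\frac{1-|z_{ab}|^2}{1-t^2|z_{ab}|^2}.$$

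As $t\to1$, the modulus of the center tends to $1/(1+v_{ab})$ and the radius tends to $v_{ab}/(1+v_{ab})$.

For fixed $b$, the possible values of $\sum_a\pi_a\mu_a^2Z_{ab}(0)$ form a disc whose center and radius are the corresponding weighted sums. Since $D_b<0$, this disc contains $0$ once $t$ is close to $1$, whatever the phases of the $z_{ab}$. We can therefore choose the $\xi_{ab}$ so that

$$\sum_a\Pi_a(0)Z_{ab}(0)=0\quad\text{for every }b.\tag{7}$$

Consider

$$G(\omega)=\sum_{x,y}q(x,y)\prod_{i=1}^d\Pi_{x_i}(\omega)Z_{x_iy_i}(\omega).$$

On the unit circle, $|G|\le\|q\|_\infty$. In the contribution of $q_S(x_S,y)$, summing over $x_i$ for $i\notin S$ produces the factor $\sum_a\Pi_a(\omega)Z_{ay_i}(\omega)$, which vanishes at $0$ by (7). Hence $G$ vanishes to order at least $d-k$ at $0$, and the Schwarz lemma gives

$$|G(t)|\le t^{d-k}\|q\|_\infty .$$

Define $\kappa_a$ by $t^{\kappa_a}=(\mu_a+(1-\mu_a)t)^2$. Identifying each type with its set of pairs, we have

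$$G(t)=\sum_Tq[T]\prod_{a,b}\big(t^{\kappa_a}z_{ab}\big)^{T_{ab}}.$$

This polynomial in the $z_{ab}$ does not involve $\xi$, and we have bounded it on the whole torus $|z_{ab}|=t^{v_{ab}}$. Cauchy's estimate for its coefficients gives

$$|q[T]|\le\|q\|_\infty\ t^{\,d-k-\sum_{a,b}T_{ab}(v_{ab}+\kappa_a)}.\tag{8}$$

As $t\to1$ we have $\kappa_a\to2(1-\mu_a)$. Our normalization gives $\sum_a\pi_a(1-\mu_a)=\sum_a\pi_a(1-\mu_a)^2$. Therefore

$$1-\tau-\bar v-\sum_a\pi_a\kappa_a\ \longrightarrow\ V-\tau>0 .$$

Fix $t$ close to $1$, and then fix $\eta$ small. The exponent in (8) is then at least $(V-\tau)d/2$ for every type in $E$. Summing over these types completes the proof. ∎

This already settles the version of the problem that involves no network.

**Corollary 4.3 (Approximate degree of a memoryless channel).** *As $d\to\infty$,*

$$\min_{q\ k\text{-local}}\|K^{\otimes d}-q\|_\infty\ \longrightarrow\ \begin{cases}0&\text{if }\tau>\tau^*,\\ 1&\text{if }\tau<\tau^*.\end{cases}$$

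*Proof.* The first case is Theorem 3.2. For the second, $q=0$ has distance $1$, so a minimizer has $\|q\|_\infty\le2$. Lemmas 4.1 and 4.2 give $q[E]\to0$, while $K^{\otimes d}[E]\to1$ by the law of large numbers. The distance is at least the difference of these two numbers. ∎

A tied-weight DA cannot compute arbitrary functions of its input, so its objective might be easier to approximate than the channel. We show that it computes enough of them. Call $H\subseteq\mathcal B^d$ a *halfspace* if $H=\{y:U(y)>0\}$ for some $U(y)=\sum_iU_i(y_i)$. As $\mathcal B^d$ is finite, weak inequalities define the same family, and we may assume that $U$ never vanishes. Fix a letter $b_*\in\mathcal B$ and put

$$F(x,y)=K^{\otimes d}(x,y)\cdot\frac1d\sum_{i:\,y_i=b_*}(1-2x_i).$$

**Lemma 4.4 (Tied DAs test halfspaces).** *Suppose a scheme of size $k$ and cost $\Gamma$ has error at most $\epsilon$ at a width $d_h\ge(|\mathcal B|-1)d+1$. Then there is a $k$-local $q=\sum_Sq_S$ such that, for every $x$ and every halfspace $H$,*

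$$\sum_{S,y}|q_S(x_S,y)|\le2\Gamma\qquad\text{and}\qquad\Big|\sum_{y\in H}\big(q(x,y)-F(x,y)\big)\Big|\le2\epsilon.\tag{9}$$

*Proof.* Define $r^0(y)_l=\mathbf 1[y_l>b_*]$ and $r^1(y)_l=\mathbf 1[y_l\ge b_*]$. We first show that the map equal to $r^1$ on $H$ and to $r^0$ off $H$ is a limit of networks $r_W$.

List $\mathcal B$ as $b_1<b_2<\cdots$, with $b_*=b_{j_*}$, and let $\theta_j=(b_j+b_{j+1})/2$. Write

$$U(y)=c_0+\sum_{i,j}c_{ij}\mathbf 1[y_i>\theta_j].$$

After scaling $U$ down, we may assume that $0<|U|<1$ and that $|c_{ij}\sum_ly_l|<|y_i-\theta_j|$ for all $i,j,y$.

Let $e_i$ be the standard basis vectors and $e=\sum_ie_i$. For each $(i,j)$, use a hidden unit with weights $\lambda(e_i+c_{ij}e)$ and bias $-\lambda\theta_j$. Add one unit with weights $\lambda(c_0-j_*+1)e$ and bias $\lambda^2$. Any remaining units have zero weights.

As $\lambda\to\infty$, the activation of unit $(i,j)$ tends to $\mathbf 1[y_i>\theta_j]$ and that of the added unit tends to $1$, both exponentially fast. If $y_l=b_j$, the input to output unit $l$ is therefore

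$$\lambda\big(j-j_*+U(y)\big)+o(1).$$

Its sign is that of $j-j_*$ when $j\ne j_*$, and that of $U(y)$ otherwise. This is the required limit.

By continuity, the error bound holds for the limiting maps. Subtract the error for the empty halfspace from the error for $H$. The true objective changes by $\sum_{y\in H}F(x,y)$, since $(x_l-1)^2-x_l^2=1-2x_l$. The scheme changes by $\sum_{y\in H}q(x,y)$, where

$$q_S(x_S,y)=\Lambda_{S,y}\big(x_S,r^1(y)\big)-\Lambda_{S,y}\big(x_S,r^0(y)\big).$$

This matrix does not depend on $H$, and both inequalities in (9) follow. ∎

For the next two proofs, choose $b_*$ so that $K_{ab_*}>0$ for some $a\ne\frac12$. The linear function

$$\delta(\pi)=\sum_a\pi_aK_{ab_*}(1-2a)$$

is then nonzero on a dense set of probability vectors. The mean of $\frac1d\sum_{i:y_i=b_*}(1-2x_i)$ under the true joint law is $\delta(\pi)$, and this variable is bounded by $1$. Hence

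$$K^{\otimes d}[E]\to1\quad\text{implies}\quad F[E]\to\delta(\pi).\tag{10}$$

**Theorem 4.5 (Minimum size of sub-DAs).** *If $\tau<\tau^*$, there is $\epsilon_0>0$ such that, for all large $d$, every scheme of size $k$ has error at least $\epsilon_0$ at every width $d_h\ge(|\mathcal B|-1)d+1$.*

*Proof.* Take a strict certificate with $V>\tau$. These conditions are open, so we may perturb $\pi$ to ensure $\delta(\pi)\ne0$. Suppose the error is $\epsilon\le1$, and take $q$ from Lemma 4.4.

Following Minsky and Papert (1969), average $q$ over simultaneous permutations of the coordinates of $x$ and $y$. This preserves locality. It also preserves the second inequality in (9), because $F$ and the family of halfspaces are invariant. Now $q$ is constant on each joint type.

Number the pairs $(a,b)$ by $\iota(a,b)\in\{0,\dots,n-1\}$. For fixed $x$, the vectors $y$ of a given joint type form a level set of $\sum_i(d+1)^{\iota(x_i,y_i)}$. Such a set is a difference of two nested halfspaces. The sum of $q(x,\cdot)$ over any halfspace has modulus at most $1+2\epsilon\le3$. Since $q(x,\cdot)$ is constant on each level set,

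$$\|q\|_\infty\le6(d+1)^n .$$

For the event $E$ of Lemma 4.2 we conclude that $q[E]\to0$, while $F[E]\to\delta(\pi)$ by (10). Each section $\{y:(x,y)\in E\}$ is a halfspace, so (9) gives $|q[E]-F[E]|\le2\epsilon$. Thus $\epsilon\ge|\delta(\pi)|/2-o(1)$. ∎

**Theorem 4.6 (Cost below the Doeblin threshold).** *If $\tau<\tau^+$, there are $\epsilon_0,c>0$ such that, for all large $d$, every scheme of size $k$ with error at most $\epsilon_0$ at a width $d_h\ge(|\mathcal B|-1)d+1$ has $\Gamma\ge e^{cd}$.*

*Proof.* For each $b$, let $a(b)$ minimize $K_{ab}$. Choose $\pi$ near uniform with $\delta(\pi)\ne0$, and $\theta$ with

$$(1-\tau^+)\max_a\pi_a<\theta<(1-\tau)\min_a\pi_a .$$

Let $E$ be the event that $x_i=a(y_i)$ for at most $\theta d$ indices. Its sections are halfspaces. Under the true joint law, each index has this property with probability at most $(1-\tau^+)\max_a\pi_a$. So $K^{\otimes d}[E]\to1$.

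Now fix $y$, a set $S$ with $|S|\le k$, and $x_S$, and draw the other coordinates of $x$ from $\pi$. Each has the property independently with probability at least $\min_a\pi_a$. By Hoeffding's inequality, $E$ has conditional probability at most $e^{-c'd}$ for some $c'>0$.

The first inequality in (9) therefore gives $|q[E]|\le2\Gamma e^{-c'd}$. The second, together with (10), gives $|q[E]|\ge|\delta(\pi)|-2\epsilon_0-o(1)$. Take $\epsilon_0=|\delta(\pi)|/4$ and $c<c'$. ∎

*Remarks.* These lower bounds concern equivalences that hold for all data and use the network only through its reconstructions, one input per term. They do not restrict procedures that inspect $W$, combine several forward passes nonlinearly, or exploit a narrow hidden layer or a special data distribution.

## 5 Examples

We evaluate the thresholds for three corruptions. Each alters a unit with probability $\zeta\in(0,1)$. *Masking* sets it to $0$, *salt-and-pepper noise* sets it to a fair bit, and *uniform replacement* sets it to a uniform element of $\mathcal A$. All three have $\tau^+=1-\zeta$.

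**Corollary 5.1 (Explicit thresholds).**

1. *Always $\tau^*\le\tau^+$. The inequality is strict if every entry of $K$ is positive.*
2. *If $\mathcal A=\{0,1\}$, then $\tau^*=1-\sum_b\sqrt{K_{0b}K_{1b}}$.*
3. *For masking of data with at least two nonzero values, $\tau^*=1-\zeta$.*
4. *For uniform replacement on $p\ge3$ values,*

$$\tau^*=\begin{cases}1-\dfrac{p-1}{p-2}\,\zeta&\text{if }\zeta\le\dfrac{(p-2)^2}{p(p-1)},\\[3mm] \dfrac{2(p-1)}{p}\Big(\sqrt{1-\zeta+\zeta/p}-\sqrt{\zeta/p}\Big)^2&\text{otherwise.}\end{cases}$$

*Proof.* For part 1, take $s_b^2=\min_aK_{ab}$. Then $\|s\|^2=1-\tau^+<1$ and $s\le\alpha_a$. Using $\|(2\mu s-\alpha_a)_+\|^2\le(2\mu-1)^2\|s\|^2$ gives

$$\phi_a(s,\mu)\le\tau^+-2\tau^+(1-\mu)^2 .$$

The equality $h_a(s)=\tau^+$ would force $\mu_a=1$ and $\alpha_a=s$ on the support of $s$. If $K$ is positive, this contradicts $\|s\|<1$.

For parts 2 and 4, take $\pi$ uniform and write $g_a=\min(\alpha_a,2s)$. It suffices to find $s$ with $\|s\|<1$, positive on the nonzero columns of $K$, such that

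$$\sum_a\pi_ag_a=s,\qquad\langle s,g_a\rangle=\|s\|^2\ \text{ for all }a,$$

and $\phi_a(s,1)$ does not depend on $a$. Indeed, the second condition gives $\mu_a=1$ by (3). The numbers in (6) satisfy $(1-v_{ab})/(1+v_{ab})=g_{ab}/s_b-1$, so the first condition gives $D_b=0$ on nonzero columns. On zero columns $D_b=-1$. Equality in (5) and Lemma 4.1 then yield $\tau^*=\phi_a(s,1)$.

In part 2, $s=(\alpha_0+\alpha_1)/2$ works. Here $g_a=\alpha_a$, and (2) gives $\tau^*=\frac12\|\alpha_0-\alpha_1\|^2$.

In the first case of part 4, give every entry of $s$ the value $\frac{p-1}{p-2}\sqrt{\zeta/p}$. The condition on $\zeta$ says exactly that $2s_a\le\sqrt{K_{aa}}$. So $g_{aa}=2s_a$, and $g_{ab}=\sqrt{\zeta/p}$ for $b\ne a$. In the second case take $s=\frac1p\sum_a\alpha_a$, so that $g_a=\alpha_a$. In both cases the conditions above hold, and substitution into (2) gives the stated value.

For part 3, deleting rows of $K$ cannot increase (1). By the computation in part 2, the rows of two nonzero values already give $1-\zeta$. Part 1 gives the reverse inequality. ∎

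The following values are computed from these formulas.

| Corruption and data | $\zeta=0.25$ | $\zeta=0.5$ | $\zeta=0.9$ |
|---|---|---|---|
| $\tau^+$, all cases | 0.750 | 0.500 | 0.100 |
| $\tau^*$, masking, grey levels | 0.750 | 0.500 | 0.100 |
| $\tau^*$, masking, binary | 0.500 | 0.293 | 0.051 |
| $\tau^*$, uniform replacement, four levels | 0.625 | 0.286 | 0.014 |
| $\tau^*$, salt-and-pepper, binary | 0.339 | 0.134 | 0.005 |

*Binary vs. grey-level data.* For masked grey-level data, the fraction $1-\zeta$ cannot be lowered at any cost. For binary data it drops to $1-\sqrt\zeta$. Our scheme achieves this by clamping each absent unit to $1$ with probability $(1-\sqrt\zeta)/2$. Below the threshold, the proof of Theorem 4.5 applies with uniform $\pi$ and $b_*=1$. It gives error at least $(1-\zeta)/4-o(1)$ with only $d+1$ hidden units.

*Does nullifying the input help?* On binary data, masking is harder to distribute than salt-and-pepper noise of the same strength. As $\zeta\to1$, the masking threshold is asymptotic to $(1-\zeta)/2$, whereas the salt-and-pepper threshold is asymptotic to $(1-\zeta)^2/2$.

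## 6 Conclusion

Every coordinatewise corruption on finite alphabets has two thresholds for distributing the DA objective. Above $\tau^+$, a nonnegative mixture of sub-DAs suffices. Between $\tau^*$ and $\tau^+$, the objective is still a combination of sub-DA objectives up to exponentially small error, but the cost is necessarily exponential. Below $\tau^*$, no scheme approximates it at linear width. The exact exponent of the cost between the thresholds, and the behavior at $\tau=\tau^*$, remain open.

## References

- J. Austin, D. Johnson, J. Ho, D. Tarlow and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48, 2001.
- J. Dean et al. Large scale distributed deep networks. *NIPS*, 2012.
- A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178, 2020.
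- G. Gentili. Regular complex geodesics in the domain $D_n=\{|z_1|+\dots+|z_n|<1\}$. *Complex Analysis III*, Lecture Notes in Math. 1277, 1987.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.
- V. K. Ithapu, S. Ravi and V. Singh. Convergence of gradient based pre-training in Denoising autoencoders. arXiv:1502.03537, 2015a.
- V. K. Ithapu, S. Ravi and V. Singh. Convergence rates for pretraining and dropout: Guiding learning parameters using network structure. arXiv:1506.03412, 2015b.
- P. Ivanisvili, R. Vershynin and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949, 2024.
- L. Lempert. La métrique de Kobayashi et la représentation des domaines sur la boule. *Bull. Soc. Math. France* 109, 1981.
- F. Liao and A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. *TMLR*, 2022.
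- O. Manita, M. Peletier, J. Portegies, J. Sanders and A. Senen-Cerda. Universal approximation in dropout neural networks. *JMLR* 23, 2022.
- M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.
- W. van Dam. Quantum oracle interrogation: Getting all information for almost half the price. *FOCS*, 1998.
- P. Vincent, H. Larochelle, I. Lajoie, Y. Bengio and P.-A. Manzagol. Stacked denoising autoencoders. *JMLR* 11, 2010.
- B. Yuan, C. Wolfe, C. Dun, Y. Tang, A. Kyrillidis and C. Jermaine. Distributed learning of fully connected neural networks using independent subnet training. *PVLDB* 15, 2022.
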